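# The price of dimension in the Bernstein–Talagrand inequality for finite reversible Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Kargin's Bernstein-type inequality for vector functions on a reversible Markov chain has a prefactor that depends on the dimension $m$. For independent summands, Talagrand's inequality replaces the dimension by the expected norm of the sum, in every norm. We determine, up to powers of $\log m$, what this replacement costs for a stationary finite reversible chain with an absolute spectral gap. In the worst case over chains and norms, the deviation bound at confidence $1-e^{-t}$, $2\le t\le m$, must be multiplied by $\min\{t,(m/t)^{1/3}\}$, and this factor suffices. The largest loss is therefore $m^{1/4}$, up to logarithms. The lower bound comes from an expander walk with rare jumps and a non-Euclidean norm.

## 1 Result

Consider a reversible Markov chain $s_0,s_1,\dots$ on a finite set $\mathbb S$, with transition matrix $P$, started from its stationary distribution $\mu$. Write $\lambda_1=1,\lambda_2,\dots$ for the eigenvalues of $P$. We assume that the absolute spectral gap $g=1-\max_{i\ge2}|\lambda_i|$ is positive.

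Let $\|\cdot\|$ be any norm on $\mathbb R^m$, and let $U$ be the unit ball of the dual norm. Let $f:\mathbb S\to\mathbb R^m$ satisfy $\mu(f)=0$ and $\|f\|\le L$. Put $S_N=\sum_{i=1}^Nf(s_i)$, and define the principal variance by
$$\sigma^2=\sup_{u\in U}\sum_s\mu_s\langle f(s),u\rangle^2 .$$

For the Euclidean norm, Kargin (2007) bounds $\Pr\{\|S_N\|\ge\varepsilon N\}$ by a prefactor times $\exp(-\kappa\varepsilon^2N)$. The rate $\kappa$ does not involve $m$, but the prefactor makes the bound trivial until $\kappa\varepsilon^2N$ is of order $m$. A standard net argument, recalled in Section 2.5, gives a bound of the same kind in every norm:
$$\Pr\Big\{\|S_N\|>C\Big(\sigma\sqrt{N(m+t)/g}+L(m+t)/g\Big)\Big\}\le e^{-t}.\tag{1}$$
The dimension-free improvement suggested by the independent case would replace this threshold by a constant multiple of
$$B(t)=E\|S_N\|+\sigma\sqrt{Nt/g}+Lt/g .$$
Let $K(m,t)$ be the least $K$ such that
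$$\Pr\{\|S_N\|>K\,B(t)\}\le e^{-t}$$
for all such chains, all norms on $\mathbb R^m$, all $f$ and all $N$. Our main result identifies this quantity. The letters $c$ and $C$ denote positive constants, absolute unless stated otherwise.

**Theorem 1** *Let $m\ge2$. For $2\le t\le m$,*
$$c\min\Big\{\frac t{\log t},\Big(\frac mt\Big)^{1/3}\Big\}\le K(m,t)\le C\min\Big\{t+\log m,\Big(\frac mt\Big)^{1/3}\log^2m\Big\}.$$
*For $t\ge m$ we have $K(m,t)\le C$. Consequently,*
$$c\,m^{1/4}(\log m)^{-1/4}\le\sup_{t\ge2}K(m,t)\le C\,m^{1/4}(\log m)^{3/2}.$$

The two sides rest on the following statements.

**Theorem 2** *Let $g_0\in(0,1)$. Suppose that $N,w$ are positive integers, $2\le t\le N$, $w\le N^2$ and $m\ge8Nw$. Then there are a reversible chain with uniform $\mu$ and $g\ge g_0$, a norm on $\mathbb R^m$, and a zero-mean $f$ with $L=2$ and $\sigma^2\le5/w$, such that*
$$E\|S_N\|\le CN\Big(\frac{\log t}t+\frac1{\sqrt w}\Big),\qquad \Pr\{\|S_N\|\ge N/4\}>e^{-t}.$$
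*Here $C$ depends only on $g_0$.*

**Theorem 3** *Let $m\ge2$ and $1\le k\le m$. For every chain, norm and function as above, and every $N$,*
$$\Pr\Big\{\|S_N\|>C\log^2m\,\Big(\sqrt{m/k}\;E\|S_N\|+\sigma\sqrt{Nk/g}+Lk/g\Big)\Big\}\le e^{-k}.$$

**Remarks:**

1. The upper bounds on $K(m,t)$ are uniform in $N$, $g$ and the number of states. The lower bound of Theorem 2 holds even if the gap is required to be $0.99$.

2. The norms in Theorem 2 are not Euclidean. The theorem limits the extension of Kargin's inequality to general norms, and does not limit improvements within Hilbert space.

3. Kargin uses the one-sided gap $1-\lambda_2$, which equals $g$ for lazy chains. Our upper bounds are proved for the absolute gap only. We do not determine the exact powers of the logarithms.

**Example 4** *Centering does not reduce the prefactor*

Fix $A\ge1$. In Theorem 2 take $t$ and $w$ to be constants so large that $E\|S_N\|\le N/(8A)$, and let $N=\lfloor m/(8w)\rfloor$. For all large $m$,
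$$\Pr\{\|S_N\|\ge A\,E\|S_N\|+N/8\}>e^{-t}.$$
Suppose that a bound $\Pr\{\|S_N\|\ge A\,E\|S_N\|+\varepsilon N\}\le C(m)e^{-\kappa\varepsilon^2N}$ holds in all norms when $L\le2$ and $g\ge g_0$, with $\kappa>0$ independent of $m$. Then $C(m)$ grows exponentially in $m$. For independent summands, $A=1$ and a constant prefactor suffice.

**Example 5** *A logarithmic correction is not enough*

Let $t$ be an integer, $N=w=t^2$ and $m=8N^2$. Then $B(t)\le C\sqrt N\log N$, while $\|S_N\|\ge N/4$ with probability greater than $e^{-t}$. So no power of $\log N$ can serve as the factor $K$.

These questions arise in Markov chain Monte Carlo when one wants simultaneous error bounds for many linear functionals of a vector mean. The largest error is a norm of $S_N/N$. Theorem 1 tells how much the spectral gap can guarantee about its tail once its mean is known.

We turn to earlier work. For independent vectors, the dimension-dependent Bernstein inequality is due to Prokhorov (1968). Yurinskii (1976) proved concentration of the norm about its mean in every Banach space. Talagrand (1996) obtained the bound with the principal variance, which gives $K\le C$ in the independent case.

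For Markov chains, the scalar inequalities go back to Gillman (1993) and Lezaud (1998). Naor, Rao and Regev (2020) removed the dimension from the Hoeffding form of Kargin's bound, in Hilbert space and in $L_p$, $2\le p<\infty$. For arbitrary norms, Rao (2025) compares $\|S_N\|$ with the expected norm of a Gaussian sum. His bound on the mean has an additive term $CLm/g$, and his tail bound, like (1), is trivial below that level. Theorem 3 uses the chain's own mean and applies below that level.

Concentration inequalities for suprema along a chain are also known with constants that depend on mixing or regeneration times; see Samson (2000), Adamczak (2008) and Paulin (2015). Adamczak's inequality has a factor $\log N$, which he shows to be necessary. By Example 5, no such correction is enough when only the gap is known. A related negative result is the failure of reverse hypercontractivity for expander walks, due to Dikstein and Hopkins (2024, Section 11.3).

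## 2 Proof

### 2.1 Outline

For the lower bound we build a norm in which $\|S_N\|$ is roughly the length of the longest stretch of the trajectory that follows the edges of an expander. Rare jumps usually keep these stretches short. With probability greater than $e^{-t}$ there is no jump at all.

For the upper bound, suppose that the sum is large on an event of probability about $e^{-k}$. The functionals that detect this must be widely spread, in a sense made precise in Section 2.3. In Section 2.4 we reweight these functionals exponentially along two fresh trajectories. Their spread forces the weights to grow, which gives a lower bound on $E\|S_N\|$. Sections 2.5 and 2.6 fit the chain into this scheme.

Several devices are borrowed. The random embedding in Section 2.2 is the sparse one of Kane and Nelson (2014). Lemma 6 is a form of the outlier removal of Dunagan and Vempala (2004). Combining a random perturbation, a bounded influence function and the entropy inequality follows Catoni and Giulini (2017). Bounding a supremum from below through posterior distributions is in the spirit of Zadik (2026). Lemma 12 adapts the stopping argument of Hoffmann-Jørgensen (1974).

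We use three standard facts. First, there is a set $\mathcal N\subset U$ of at most $5^m$ points with $\|z\|\le2\max_{u\in\mathcal N}\langle z,u\rangle$. Second, an Auerbach basis gives $u_1,\dots,u_m\in U$ with
$$\|z\|^2\le m\sum_{a\le m}\langle z,u_a\rangle^2.\tag{2}$$
Third, for a scalar function $\phi$,
$$\operatorname{Var}\sum_{i\le N}\phi(s_i)\le2N\mu(\phi^2)/g.\tag{3}$$

### 2.2 Lower bound: an expander walk with jumps

In this section we prove Theorem 2. Constants may depend on $g_0$.

**The chain.** The Margulis–Gabber–Galil graphs are $8$-regular, exist on every square number of vertices, and have nontrivial normalized eigenvalues of modulus at most $5\sqrt2/8$ [see Hoory, Linial and Wigderson (2006), Theorem 8.2]. A fixed power of them gives a $d$-regular multigraph, $d\ge8$, on $|\mathbb S|=d^{8N}$ vertices whose random walk $P_0$ has absolute gap at least $g_0$.

At each step our chain jumps to a uniform random state with probability $p=t/(100N)$, and otherwise moves according to $P_0$. It is reversible, $\mu$ is uniform, and $g\ge g_0$. Let $\Gamma$ be the set of walks $(x_1,\dots,x_N)$ in the graph. Then $|\Gamma|\le|\mathbb S|^2$.

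**The function and the norm.** Label $8Nw$ of the coordinate vectors as $e_{a,j}$, with $a\le w$ and $j\le8N$. For each $x\in\mathbb S$ and $a\le w$, choose $\xi_a(x)$ independently and uniformly among the vectors $\pm e_{a,j}$. Put
$$f_0(x)=\frac1w\sum_{a\le w}\xi_a(x),\qquad f=f_0-\mu(f_0).$$
For $\gamma\in\Gamma$, let $u_\gamma$ be the sum of the vectors $\xi_a(x)$, over $a\le w$ and distinct vertices $x$ of $\gamma$, for which no other vertex $x'$ of $\gamma$ has $\xi_a(x')=\pm\xi_a(x)$. The coordinates of $u_\gamma$ lie in $\{0,\pm1\}$. Define
$$\|z\|=\max\Big\{\max_{\gamma\in\Gamma}|\langle z,u_\gamma\rangle|,\ \|z\|_1/N\Big\}.$$
Since $\|z\|\le\|z\|_1$, we have $\|f\|\le2$.

Write $\phi_\gamma(x)=\langle f_0(x),u_\gamma\rangle$. If $x\in\gamma$, then $\phi_\gamma(x)\in[0,1]$ and its mean over $\xi$ is at least $7/8$. Given the values of $\xi$ on $\gamma$, the variables $\phi_\gamma(x)$, $x\notin\gamma$, are independent. Each is an average of $w$ independent symmetric variables bounded by $1$, so it is centered and subgaussian with variance parameter $1/w$.

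**The variance.** For $x\notin\gamma$, the conditional mean of $\exp(w\phi_\gamma(x)^2/4)$ is at most $\sqrt2$. Hence, outside an event of probability $|\mathbb S|^2(\sqrt2/e)^{|\mathbb S|}<1/20$,
$$\mu(\phi_\gamma^2)\le4/w+N/|\mathbb S|\le5/w\quad\text{for all }\gamma.$$
The ball $U$ is the convex hull of the vectors $\pm u_\gamma$ and the cube $N^{-1}[-1,1]^m$. Points of the cube give variance at most $N^{-2}\le1/w$. Thus $\sigma^2\le5/w$ outside that event.

**The mean.** Let $n_x$ count the visits of $s_1,\dots,s_N$ to $x$. Then
$$|\langle S_N,u_\gamma\rangle|\le\sum_{x\in\gamma}n_x+1+\Big|\sum_{x\notin\gamma}(n_x-N\mu_x)\phi_\gamma(x)\Big|.\tag{4}$$
Given the trajectory, the last sum is subgaussian with parameter $w^{-1}\sum_x(n_x-N\mu_x)^2$. By (3), this parameter has mean at most $2N/(gw)$. Since $\log|\Gamma|\le CN$, the maximum over $\gamma$ of the last term in (4) has mean at most $CN/\sqrt w$.

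The jumps cut $s_1,\dots,s_N$ into runs whose initial states are independent and uniform. If some $\gamma$ meets two runs, their initial states are at distance at most $3N$. This has probability at most $N^2d^{3N+1}/|\mathbb S|\le1/N$. Otherwise $\max_\gamma\sum_{x\in\gamma}n_x$ is at most the length of the longest run. That length exceeds an integer $r$ with probability at most $(1+pN)(1-p)^r$, so its mean is at most $CN\log t/t$.

This proves the bound on $E\|S_N\|$ on average over $\xi$. After multiplying $C$ by $20$, the bound holds for all $\xi$ outside an event of probability $1/20$.

**The tail.** Let $J$ be the event that there is only one run. Then $\Pr(J)\ge e^{-2pN}=e^{-t/50}$. On $J$ the trajectory is a walk $\gamma\in\Gamma$, and the mean of $\langle S_N,u_\gamma\rangle$ over $\xi$ is at least $7N/8-N^2/|\mathbb S|\ge3N/4$.

Because $\|S_N\|\le2N$, we get $E[\|S_N\|\mid J,\xi]\ge N/2$ on a set of $\xi$ of probability at least $1/6$. Fix such a $\xi$ outside the two exceptional events. Using $\|S_N\|\le2N$ again,
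$$\Pr\{\|S_N\|\ge N/4\}\ge\tfrac17e^{-t/50}>e^{-t},$$
since $t\ge2$. ∎

### 2.3 Relation to the spread of the norming functionals

Fix $m\ge2$ and $1\le k\le m$, and put $\theta=\sqrt{m/k}$. On a finite probability space, let $Z_1,\dots,Z_n$, $n\le m^4$, be identically distributed variables adapted to a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$. Let $\nu$ be $n$ times their common law, and let $v$ be an $\mathbb R^m$-valued function on its support. Let $S$ be a random vector, and put $\Delta_j=E[S\mid\mathcal F_j]-E[S\mid\mathcal F_{j-1}]$.

The following four conditions form **Assumption A**, which is in force in this section and the next.

1. $\nu(v)=0$, $\|v\|\le1$, and $\nu(\langle v,u\rangle^2)\le k$ for $u\in U$.
2. $E\|S\|\le k/\theta$, and $E\langle S,u\rangle^2\le k$ for $u\in U$.
3. If $|h|\le1$, then $E\exp\sum_jh(Z_j)\le2\exp\nu(h+h^2)$.
4. If $|h|\le1$, then for every $j$,
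$$E\,\big\|E[h(Z_j)\Delta_j\mid\mathcal F_{j-1}]-E[h(Z_j)v(Z_j)]\big\|\le m^{-9}.$$

We first construct a bounded kernel that nearly reproduces $v$.

**Lemma 6** *There is a kernel $Q$ with $|Q|\le\theta^2$ such that*
$$\int Q(x,z)^2d\nu(x)\le\theta^2\ \text{ for all }z,\qquad\iint Q^2\,d\nu\,d\nu\le m,$$
$$\int\Big\|v(x)-\int Q(x,z)v(z)\,d\nu(z)\Big\|\,d\nu(x)\le Ck\log m.$$

**Proof:** Work in the linear span of the values of $v$. Put $\Sigma=\nu(vv^T)$ and $\Sigma_W=\nu(vv^T1_W)+m^{-9}\Sigma$. Choose the set $W$ to minimize $\log\det\Sigma_W+\theta^2\nu(W^c)$. Comparison with the whole space gives $\nu(W^c)\le k\log(1+m^9)$. Define
$$Q(x,z)=1_W(x)1_W(z)\,v(x)^T\Sigma_W^{-1}v(z).$$
Deleting $x$ from $W$ multiplies the determinant by $1-\nu_xQ(x,x)$. Minimality therefore gives $Q(x,x)\le\theta^2$, and hence $|Q|\le\theta^2$. Moreover,
$$\int Q(x,z)^2d\nu(x)\le Q(z,z),\qquad\int Q(z,z)\,d\nu(z)\le m.$$

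For $x\notin W$ the error in reproducing $v(x)$ has norm at most $1$. For $x\in W$ it equals $m^{-9}\Sigma\Sigma_W^{-1}v(x)$. By the Cauchy–Schwarz inequality, its pairing with any $u\in U$ is at most $(m^{-9}k)^{1/2}\theta=m^{-4}\le1/n$. ∎

Next we need a way to truncate a noisy estimate without lowering its mean below the true value. Let $[z]=\max(-1,\min(z,1))$ and
$$\Psi(z)=[z]+66\min(z^2,1).$$

**Lemma 7** *Let $\xi=\phi+r+\eta$, where $|\phi|\le1$ and $r\ge0$ are constants, $E\eta=0$, $E\eta^2=\tau$ and $E\eta^4\le3\tau^2+\tau$. Then*
$$\phi\le E\Psi(\xi),\qquad E[\Psi(\xi)+\Psi(\xi)^2]\le\phi+C(\phi^2+r+\tau).$$

**Proof:** Put $a=E\xi^2$. The case $a=0$ is trivial. We have $E\xi^4\le24a^2+8a$, so the Cauchy–Schwarz inequality gives
$$E\min(\xi^2,1)\ge\frac{a^2}{a+E\xi^4}\ge\frac{\min(a,1)}{33}.$$
If $a\le1$, use $[z]\ge z-z^2$ to get $E\Psi(\xi)\ge\phi+r-a+2a$. If $a>1$, then $E\Psi(\xi)\ge-1+2\ge\phi$.

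The second claim follows from the inequalities
$$[\xi]\le\phi+\eta+(\phi+\eta)^2+r,\qquad\min(\xi^2,1)\le2(\phi+\eta)^2+2r,$$
together with $\Psi(z)^2\le67^2\min(z^2,1)$. ∎

The next lemma is the main estimate. The function $F$ in it measures the spread of a random functional $u$. We write $H(\pi)$ for the relative entropy of $\pi$ with respect to $\Pr$.

**Lemma 8** *Let $\rho$ be a finite measure on a finite set of points $y$, and let $\Delta(y)\in\mathbb R^m$. Let the kernels $\alpha,\beta$ satisfy $|\alpha|\le\theta$, $\beta\ge0$ and, for every $y$,*
$$\int\beta(x,y)\,d\nu(x)\le\theta,\qquad\ell(y):=\int(\alpha^2+\beta^2)(x,y)\,d\nu(x)\le\theta^2.$$
*Let $\pi$ be a probability measure on the underlying space, and let $u$ be a $U$-valued random variable on that space. Put $\bar u=E_\pi u$ and*
$$\delta(x)=\Big\|v(x)-\int(\alpha+\beta)(x,y)\Delta(y)\,d\rho(y)\Big\|,\qquad F(y)=\log E_\pi e^{\theta\langle\Delta(y),u-\bar u\rangle}.$$
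*Then*
$$E_\pi\Big\langle\sum_jv(Z_j),u\Big\rangle\le C\Big[k+H(\pi)+\nu(\delta)+\frac{\rho(\ell)}{\theta^2}+\frac{\rho(\|\Delta\|^2)}{m^2}+\rho(F)\log m\Big].$$

**Proof:** Put $\zeta(y)=\theta\langle\Delta(y),u-\bar u\rangle$, $\zeta_1=\max(\zeta,-1)$ and $\zeta_2=\zeta_1-\zeta\ge0$. Since $E_\pi\zeta=0$, we have $F\ge0$. We claim that
$$E_\pi\zeta_1^2\le7F(1+F),\qquad E_\pi\zeta_2\le7F.\tag{5}$$
For $F\le1$ this follows from $e^\zeta-1-\zeta\ge(\zeta_1^2+\zeta_2)/e$. For $F>1$, the bound $\pi\{\zeta>F+a\}\le e^{-a}$ gives $(E_\pi\zeta_+^2)^{1/2}\le F+\sqrt2$. Then use $\zeta_1^2\le1+\zeta_+^2$ and $E_\pi\zeta_2\le E_\pi\zeta_-=E_\pi\zeta_+$.

*A noisy observation of $u$.* Given the sample point, draw independent variables
$$A_y\sim N\big(\rho_y\zeta_1(y),\ \rho_y(1+F(y))\big),\qquad B_y\sim\text{Poisson}\big(\rho_y(1+\zeta_2(y))\big),$$
where the second parameter of the normal law is its variance. As a reference law for $(A,B)$, take the one obtained by replacing $\zeta_1$ and $\zeta_2$ by zero. It does not depend on the sample point. The mean relative entropy $I$ of the observation with respect to this law satisfies
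$$I\le E_\pi\,\rho\Big(\frac{\zeta_1^2}{1+F}+\zeta_2\log(1+\zeta_2)\Big)\le C\rho(F)\log m+\frac{4\rho(\|\Delta\|^2)}{m^2}.\tag{6}$$
Here we used (5), the inequality $\log(1+a)\le\log(1+m^3)+a/m^3$, and $\zeta_2^2\le4m\|\Delta\|^2$.

*An estimate of $\phi(x)=\langle v(x),u\rangle$.* Define
$$\xi(x)=\langle v(x),\bar u\rangle+2\delta(x)+\frac1\theta\sum_y\big[(\alpha+\beta)(x,y)A_y-\alpha(x,y)(B_y-\rho_y)\big].$$
The function $\xi$ depends on the sample point only through $(A,B)$. Note that
$$(\alpha+\beta)\zeta_1-\alpha\zeta_2=(\alpha+\beta)\zeta+\beta\zeta_2.$$
So, given the sample point, $\xi(x)$ has mean $\phi(x)+r(x)$, where
$$0\le r(x)\le4\delta(x)+\frac1\theta\int\beta(x,y)\zeta_2(y)\,d\rho(y).$$
Its conditional variance is
$$\tau(x)=\theta^{-2}\int\big[(\alpha+\beta)^2(1+F)+\alpha^2(1+\zeta_2)\big]d\rho.$$
Its fourth cumulant is at most $\tau(x)$, because $|\alpha|\le\theta$. Hence Lemma 7 applies for each $x$. Integrating over $x$ gives
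$$\nu(r)\le4\nu(\delta)+\rho(\zeta_2),\qquad\nu(\tau)\le3\theta^{-2}\rho(\ell)+2\rho(F)+\rho(\zeta_2).\tag{7}$$

*Change of measure.* Put $h=\Psi(\xi)/67$, so that $|h|\le1$. Under the product of $\Pr$ and the reference law, $h$ is independent of the $Z_j$. By condition 3, $\exp[\sum_jh(Z_j)-\nu(h+h^2)]$ then has mean at most $2$. The entropy inequality gives, under the joint law built from $\pi$,
$$E\sum_jh(Z_j)\le E\,\nu(h+h^2)+\log2+H(\pi)+I.$$
Apply Lemma 7 on both sides, and use $\nu(\phi)=0$ and $\nu(\phi^2)\le k$. We obtain
$$E_\pi\sum_j\phi(Z_j)\le C\big[k+E_\pi\nu(r+\tau)+H(\pi)+I\big].$$
Inequalities (5)–(7) complete the proof. ∎

### 2.4 A bound on the spread by the expected norm

**Proposition 9** *Under Assumption A,*
$$\Pr\Big\{\Big\|\sum_jv(Z_j)\Big\|>Ck\log m\Big\}\le e^{-5k}.$$

**Proof:** Suppose that the event $\{\|\sum_jv(Z_j)\|>a\}$ has probability greater than $e^{-5k}$. We show that $a\le Ck\log m$. Let $\pi_0$ be $\Pr$ conditioned on this event, and let $u\in U$ be a norming functional of $\sum_jv(Z_j)$.

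*Exponential weights.* Take two further independent copies $(Z_j',\Delta_j')$ and $(Z_j'',\Delta_j'')$ of the process. Below, $E$ is the expectation over these copies, and "the past" at step $j$ is the product of their $\sigma$-fields $\mathcal F_{j-1}$. Define
$$T_j=\sum_{i\le j}(\Delta_i'-\Delta_i''),\qquad\Phi_j=\log E_{\pi_0}e^{\theta\langle T_j,u\rangle},\qquad d\pi_j=e^{\theta\langle T_j,u\rangle-\Phi_j}\,d\pi_0.$$
Condition 2 and Jensen's inequality give $\theta E\|T_j\|\le4k$. Since $|\Phi_j|\le\theta\|T_j\|$,
$$E\Phi_n\le4k,\qquad EH(\pi_j)\le5k+2\theta E\|T_j\|\le13k.\tag{8}$$

*The data for Lemma 8.* Fix $j$ and the past. Let $\rho_j$ be the sum of two measures on disjoint copies of the set of pairs $y=(z,\Delta)$. The first is $n$ times the conditional law of $(Z_j',\Delta_j')$. The second is $n$ times the conditional law of $(Z_j'',-\Delta_j'')$.

Split the kernel of Lemma 6 as $Q=Q_0+Q_+-Q_-$, where
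$$Q_0=Q\,1_{\{|Q|\le\theta\}},\qquad Q_\pm=|Q|\,1_{\{\pm Q>\theta\}}.$$
Set $(\alpha,\beta)=(Q_0,Q_+)$ on the first copy and $(\alpha,\beta)=(0,Q_-)$ on the second. The second copy is what allows $\beta$ to be nonnegative. Since $Q_\pm\le Q^2/\theta$, the hypotheses of Lemma 8 hold.

Apply that lemma with $\pi=\pi_{j-1}$, and denote the resulting functions by $\delta_j$ and $F_j$. Its left side exceeds $a$. We now bound the right side in expectation and on average over $j$.

*The error terms.* By construction,
$$\int(\alpha+\beta)\Delta\,d\rho_j=nE\big[(Q_0+Q_+)(x,Z_j')\Delta_j'-Q_-(x,Z_j'')\Delta_j''\ \big|\ \text{past}\big].$$
By condition 4, this differs from $\int Q(x,z)v(z)\,d\nu(z)$ by at most $2n\theta^2m^{-9}\le2/n$ in expected norm. Lemma 6 then gives
$$E\nu(\delta_j)\le Ck\log m,\qquad\theta^{-2}E\rho_j(\ell)\le2k.$$
By (2), condition 2 and the orthogonality of martingale differences,
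$$\frac1n\sum_jE\rho_j(\|\Delta\|^2)=2\sum_jE\|\Delta_j\|^2\le2m^2k.$$

*The spread.* Regard $F_j$ as a function of the vector $\Delta$. It is convex and determined by the past, and
$$\Phi_j-\Phi_{j-1}=\theta\langle\Delta_j'-\Delta_j'',E_{\pi_{j-1}}u\rangle+F_j(\Delta_j'-\Delta_j'').$$
Given the past, $\Delta_j'$ and $\Delta_j''$ are independent and centered. So the first term has mean zero. By Jensen's inequality, the conditional mean of the second term is at least that of $F_j(\Delta_j')$, and at least that of $F_j(-\Delta_j'')$. It is therefore at least $\rho_j(F_j)/(2n)$. Summing over $j$ and using (8),
$$\frac1n\sum_jE\rho_j(F_j)\le2E\Phi_n\le8k.$$

Together with (8), these estimates give $a\le Ck\log m$. ∎

### 2.5 Blocks and the perturbed transition matrix

We return to the chain. Operator norms are taken on $L^2(\mu)$, $\Pi$ is the projection on constants, and $E_x$ refers to the chain started at $x$. The next lemma is a standard eigenvalue estimate of the type used by Lezaud (1998) and Kargin (2007).

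**Lemma 10** *If $\mu(h)=0$ and $|h|\le g/2$, then the operator*
$$(Pe^h)^b\phi(x)=E_x\big[e^{h(s_1)+\dots+h(s_b)}\phi(s_b)\big]$$
*has norm at most $2\exp(4b\mu(h^2)/g)$.*

**Proof:** The operator $e^{h/2}Pe^{h/2}$ is self-adjoint and has nonnegative entries. Its norm is therefore the supremum of $\mu(\psi P\psi)/\mu(e^{-h}\psi^2)$ over $\mu(\psi^2)=1$. With $V=\operatorname{Var}_\mu\psi$,
$$\mu(h\psi^2)\le2\sqrt{\mu(h^2)V}+gV/2\le2\mu(h^2)/g+gV.$$
Hence $\mu(\psi P\psi)\le1-gV\le\mu(e^{-h}\psi^2)+2\mu(h^2)/g$. As $\mu(e^{-h}\psi^2)\ge1/2$, the norm is at most $1+4\mu(h^2)/g$. Conjugating the $b$th power by $e^{h/2}$ costs a factor of at most $2$. ∎

Taking $h$ proportional to $\langle f,u\rangle$ gives the scalar Bernstein inequality. A union bound over $u\in\mathcal N$ then gives (1).

For the rest of the paper let $1\le k\le m$, and scale $f$ so that
$$L\le g,\qquad\sigma^2N/g\le k.\tag{9}$$
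Put $\lambda=m^{-q}$, where $q$ is a sufficiently large absolute constant, and define
$$D=\lceil g^{-1}\log(1/\lambda)\rceil,\qquad b=\max\{D,\lceil N/m^4\rceil\},\qquad n_0=\lfloor N/b\rfloor\le m^4.$$
Then $\|P^i-\Pi\|\le\lambda$ for $i\ge D$. By (2) and $\sigma\le L\le g$, for every $i_0$,
$$\mu\Big(\Big\|\sum_{D<i\le i_0}P^if\Big\|\Big)\le m\lambda.\tag{10}$$
Let $Y_j=S_{jb}-S_{(j-1)b}$. For a level $\Lambda$, put $\hat Y_j=Y_j1_{\{\|Y_j\|\le\Lambda\}}$ and $\hat S_j=\hat Y_1+\dots+\hat Y_j$.

**Lemma 11** *There is $\Lambda$ with $\max(1,DL)\le\Lambda\le C\log m$ such that*
$$E\|Y_1-\hat Y_1\|\le\lambda,\qquad\Pr\{\|S_N-\hat S_{n_0}\|>\Lambda+Ck\}\le e^{-5k}.$$

**Proof:** We have $DL\le1+q\log m$. If $b=D$, then $\hat Y_j=Y_j$ and the claim is immediate. Otherwise $b\le2N/m^4$, so $b\sigma^2/g\le2/m^3$. We first show that, for $b'\le b$,
$$\text{the operator }\ \phi\mapsto E_x\big[e^{\|S_{b'}\|/4}\phi(s_{b'})\big]\ \text{ has norm at most }C.\tag{11}$$

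Put $a=g/(16m)$. Let $f_1$ be the centered version of $f1_{\{\|f\|\le a\}}$, and let $\psi=\|f\|1_{\{\|f\|>a\}}$. Then $\|f-f_1\|\le\psi+\mu(\psi)$, and (2) gives $b\mu(\psi)\le bm^2\sigma^2/a\le32$.

Considering the cases $\|z\|\le4$ and $\|z\|>4$ separately, we see that
$$e^{\|z\|/4}\le e+5^{-m}\sum_{u\in\mathcal N}e^{2m\langle z,u\rangle}.$$
Thus $e^{\|S_{b'}\|/4}$ is bounded by a positive combination, of total weight at most $C$, of the variables $\exp\sum_{i\le b'}h_u(s_i)$, where
$$h_u=\tfrac14(\psi-\mu(\psi))+2m\langle f_1,u\rangle,\qquad u\in\mathcal N\cup\{0\}.$$
These functions are centered, $|h_u|\le g/2$, and $b\mu(h_u^2)/g\le9bm^2\sigma^2/g\le C$. Lemma 10 now gives (11).

Next, $e^{\|Y_1-\hat Y_1\|/8}\le1+e^{-\Lambda/8}e^{\|Y_1\|/4}$. For a suitable $\Lambda\le C\log m$, the operator $\phi\mapsto E_x[e^{\|Y_1-\hat Y_1\|/8}\phi(s_b)]$ therefore has norm at most $1+\lambda/8$. This proves the first claim.

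Multiplying $n_0$ such operators, and using (11) for the incomplete last block, we get $E\exp(\|S_N-\hat S_{n_0}\|/8)\le C$. Markov's inequality gives the second claim. ∎

**Lemma 12** *Under (9), $\Pr\{\|S_N\|>Ck(E\|S_N\|+\log m)\}\le e^{-k}$.*

**Proof:** For $j\le n_0$,
$$S_{jb}=E[S_N\mid s_0,\dots,s_{jb}]-\sum_{i=1}^{N-jb}P^if(s_{jb}).$$
Doob's maximal inequality controls the first term. In the second, the indices $i\le D$ contribute at most $\Lambda$, and (10) controls the others. Also $\Pr\{Y_j\ne\hat Y_j\}\le\lambda$. So for $a=C(E\|S_N\|+\Lambda)$, the first index $\tau$ with $\|\hat S_\tau\|>a$ satisfies $\Pr\{\tau\le n_0\}\le e^{-8}$.

Let $T\phi(x)=E_x[\phi(s_{\tau b});\,\tau\le n_0]$. Since $|T\phi|\le\sum_{j\le n_0}P^{jb}|\phi|$, we have $\|T\|\le n_0$. Since $0\le T1\le1$, we have $\|T\Pi\|\le e^{-4}$. Hence
$$\|TP^b\|\le e^{-4}+n_0\lambda\le e^{-3}.$$

Now add truncated blocks until their sum exceeds $a$ in norm, skip one block, and start again. By the strong Markov property, the probability of $r$ exceedances within $n_0$ blocks is at most $\mu((TP^b)^r1)\le e^{-3r}$. If there are fewer, then $\|\hat S_{n_0}\|\le r(a+2\Lambda)$. Take $r=\lceil k\rceil$ and apply Lemma 11. ∎

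### 2.6 Verification of Assumption A and proof of the theorems

**Proof of Theorem 3:** Scale $f$ so that
$$\max\Big\{\frac Lg,\ \sigma\sqrt{\frac N{gk}},\ \frac{\theta E\|S_N\|}k\Big\}=1.$$
Then (9) holds. We must show that $\|S_N\|\le Ck\log^2m$ with probability at least $1-e^{-k}$.

Put $G=\sum_{i=1}^DP^if$, so that $\|G\|\le\Lambda$. For a time window $[l,r]$ define
$$V_{[l,r]}=G(s_l)+\sum_{i=l}^rf(s_i)+G(s_r).$$
For the block window $[(j-1)b,jb]$, let $\hat V$ be $V$ with $Y_j$ replaced by $\hat Y_j$. For a one-point window, let $\hat V=V$. Then $\|\hat V\|\le4\Lambda$, $\|E\hat V\|\le\lambda$, and
$$\hat Y_j=\hat V_{[(j-1)b,jb]}-\hat V_{[(j-1)b,(j-1)b]}+G(s_{(j-1)b})-G(s_{jb}).$$

Sum this identity over $3\le j\le n_0-1$, and group the indices by their residue modulo $3$. Up to an error of norm $C\Lambda$, the vector $\hat S_{n_0}$ is a signed sum of at most six expressions
$$\sum_{j=1}^n\big(\hat V_{[l_j,r_j]}-E\hat V_{[l_j,r_j]}\big).$$
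In each of them the windows have equal length, $l_j-r_{j-1}\ge2b$ with $r_0=0$, and $r_n+b\le N$.

Fix one such expression. Put $Z_j=(s_{l_j},\dots,s_{r_j})$, let $\mathcal F_j$ be generated by $s_0,\dots,s_{r_j}$, and set
$$v=\frac{\hat V-E\hat V}{C_0\Lambda},\qquad S=\frac{S_N}{C_0\Lambda},$$
where $C_0$ is a large absolute constant. We check Assumption A.

*Conditions 1 and 2.* For $u\in U$ we have $\mu(\langle G,u\rangle^2)\le\sigma^2/g^2$. Since $b\ge1/g$, (3) gives $E\langle\hat V,u\rangle^2\le Cb\sigma^2/g$. Both conditions now follow from $nb\le N$, (3) and the scaling.

*Condition 3.* The operator $T\phi(x)=E[e^{h(Z_1)}\phi(s_{r_1})\mid s_{l_1}=x]$ has norm at most $e$, and $\|\Pi T\Pi\|=Ee^{h(Z_1)}$. Hence
$$\|P^bTP^b\|\le Ee^{h(Z_1)}+2e\lambda\le(1+2e^2\lambda)\,Ee^{h(Z_1)}.$$
The windows are at least $2b$ apart, so $E\exp\sum_jh(Z_j)\le\|P^bTP^b\|^n$. It remains to use $e^h\le1+h+h^2$ and $(1+2e^2\lambda)^n\le2$.

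*Condition 4.* Write $\bar h=h(Z_j)-Eh(Z_j)$, $\mathcal F=\mathcal F_{j-1}$ and $R=S_N-S_{r_{j-1}}$. Then
$$C_0\Lambda\,E[h(Z_j)\Delta_j\mid\mathcal F]=E\big[\bar h\,(R-E[R\mid\mathcal F])\mid\mathcal F\big].$$
Split $R=R_1+R_2+R_3$ into the sums over times before, inside and after $[l_j-D,r_j+D]$. By (2) and (3), each of these vectors, and $R$ itself, has mean squared norm at most $2m^2k$.

- The vector $R_1-E[R\mid\mathcal F]$ is determined at time $l_j-D$. The conditional mean of $\bar h$ at that time has $L^2$ norm at most $2\lambda$. This part contributes at most $C\lambda m\sqrt k$ in expected norm.
- The vector $\bar hR_2$ depends only on times at least $D$ steps after $r_{j-1}$. By (2) and (3), $E[\bar hR_2\mid\mathcal F]$ differs from $E[\bar hR_2]$ by at most $C\lambda m\sqrt k$ in expected norm.
- Conditioning first on $\mathcal F_j$ and using (10), we see that $R_3$ contributes at most $2m\lambda$.

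The Markov property and reversibility give $E[R_2\mid Z_j]=V_{[l_j,r_j]}$. By Lemma 11, $E[\bar hR_2]$ is therefore within $2\lambda$ of
$$E[\bar h\hat V_{[l_j,r_j]}]=C_0\Lambda\,E[h(Z_j)v(Z_j)].$$
The total error is at most $C\lambda m^{3/2}$, with $C$ independent of $q$. This is at most $m^{-9}$ when $q$ is large.

Proposition 9 bounds each of the six expressions by $C\Lambda k\log m$, outside an event of probability $e^{-5k}$. With Lemma 11, the total exceptional probability is at most $7e^{-5k}\le e^{-k}$. ∎

**Proof of Theorem 1:** For $t\ge m$ use (1). Now let $2\le t\le m$.

In Theorem 3 take $k=(mt^2)^{1/3}\in[t,m]$. Then $\sqrt{m/k}=k/t=(m/t)^{1/3}$, so $K(m,t)\le C(m/t)^{1/3}\log^2m$. Next, divide $f$ by $\max\{L/g,\sigma\sqrt{N/(gt)}\}$ and apply Lemma 12 with $k=t$. This gives $K(m,t)\le C(t+\log m)$.

For the lower bound, suppose first that $m\ge16t$. Put
$$a=\Big\lfloor\min\Big\{\frac t{\log t},\Big(\frac m{16t}\Big)^{1/3}\Big\}\Big\rfloor,\qquad N=\lceil at\rceil,\qquad w=a^2.$$
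Then $a\ge1$ and $8Nw\le m$. Theorem 2 with $g_0=1/2$ gives an example in which
$$B(t)\le C(a\log t+t)\le Ct,\qquad\Pr\{\|S_N\|\ge at/4\}>e^{-t}.$$
Hence $K(m,t)\ge ca$. If $m<16t$, we only need $K(m,t)\ge c$. This follows from the central limit theorem for independent signs.

Finally, the lower bound on $\sup_tK(m,t)$ is obtained at $t$ of order $m^{1/4}(\log m)^{3/4}$. For the upper bound, use the estimate $C(t+\log m)$ when $t\le m^{1/4}(\log m)^{3/2}$, and the other estimates for larger $t$. ∎
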